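# The Quantum-Native Advantage of QNTK-UCB over Single-Qubit Measurements Is Exactly Quadratic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The QNTK-UCB algorithm of Huang, Tan and Jose freezes a quantum neural network at random angles and runs a kernel bandit on its quantum neural tangent kernel (QNTK). Its authors expect an advantage on quantum-native tasks. We determine the worst-case size of this advantage when the contexts are unknown quantum states, the competitor measures one qubit at a time, and the cost is the number $C$ of copies of each context.

For every such network, of any depth, single-qubit measurements recover the regret bound of QNTK-UCB with a number of copies cubic in the horizon $T$. If the contexts come from a known family of small information gain, the additional regret is $\tilde O(TC^{-1/2})$ with the frozen network and $\tilde O(TC^{-1/4})$ with single-qubit measurements. An explicit circuit of depth $O(\log C)$ shows that both rates are optimal. Square-root regret therefore costs $\tilde\Theta(T)$ copies in the first case and $\tilde\Theta(T^2)$ in the second. With well-chosen angles the same circuit has an exponential advantage, on a reward to which no architecture can align its QNTK.

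## 1 Introduction

A contextual bandit learner repeatedly inspects $K$ contexts, picks one, and receives a noisy reward. Huang, Tan and Jose [1] model the mean reward by the gradient features of a randomly initialized quantum neural network (QNN). They prove regret $\tilde O(\tilde d_{\rm q}\sqrt T)$, where $\tilde d_{\rm q}$ is the effective dimension of the QNTK. They also argue that freezing preserves the expressivity of the circuit, and that a well-aligned architecture should outperform classical methods on tasks such as analyzing quantum states.

We ask how far this can be taken by improving the architecture. If a context has a classical description, its kernel values can be computed in principle, so any advantage is computational. We therefore let the contexts be quantum states supplied as copies. The natural classical competitor measures individual qubits and processes the outcomes. Entangling circuits can beat this competitor exponentially [7]. We show that the first layer of random rotations reduces the gap to a quadratic one, whatever follows that layer.

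Our contributions are the following.

- We simulate the tangent features by single-qubit measurements. At accuracy $\varepsilon$, one coordinate costs of order $\varepsilon^{-4}$ copies and the whole vector costs of order $\varepsilon^{-6}$. Both exponents are optimal.
- We obtain single-qubit learners with the regret guarantee of [1] and a polynomial copy budget.
- We prove an unconditional advantage for the frozen network. On an explicit two-armed problem with $T$ copies per context, it has regret $\tilde O(\sqrt T)$, while every single-qubit learner has regret $\Omega(T^{3/4})$.
- We exhibit one reward that a small QNN computes exactly, but whose normalized QNTK norm is exponential for every architecture.

**Related Works:** The closest result is by Angrisani et al. [3]. They estimate outputs of locally scrambling random circuits by discarding high-weight Pauli operators, and use classical shadows for unknown inputs. They note that rotations about a single axis are not covered. The layers in [1, 2] are of that kind, and coherences of any weight can survive them. Melchor Hernandez, Pastorello and De Palma [4] compute the QNTK efficiently when the inputs are classical and the fixed gates are Clifford. We allow arbitrary gates and unknown states and prove matching lower bounds. Unlike [3, 4], we do not bound running time.

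Exponential advantages in other models of learning from states appear in [5, 6]. In the quantum bandits of [8, 9], the reward is itself a measurement outcome. Approximations of fidelity kernels for bandits are studied in [10].

Our proofs borrow the mode decomposition of [11], importance sampling in the spirit of [12], matrix exponentiated gradient updates [13, 14], a standard two-setting entanglement witness [15], and the analysis of misspecified linear bandits [16, 17].

## 2 Background Setup and Quantum Neural Networks

### 2.1 Problem Setting: Bandits with Quantum Contexts

The contexts $\rho_{t,a}$, for $t\in[T]$ and $a\in[K]$, are $n$-qubit density matrices fixed in advance. In round $t$ the learner receives $C$ copies of each $\rho_{t,a}$. It selects $a_t$ and observes $y_t=h(\rho_{t,a_t})+\xi_t$. Here $h$ takes values in $[0,1]$, and $\xi_t$ is $\nu$-sub-Gaussian given everything that precedes it. The regret is
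$$R_T=\sum_{t=1}^T\Big(\max_a h(\rho_{t,a})-h(\rho_{t,a_t})\Big).$$

A learner is *local* if its only quantum operations are single-qubit measurements. It may choose them adaptively and interleave different copies. Our upper bounds use only Pauli measurements in suitable single-qubit frames.

### 2.2 Quantum Neural Networks

We use the networks of [1, 2], with the first encoding block loading the context. Thus $m$ qubits hold some copies of $\rho$, together with ancillas in $|0\rangle$, and undergo
$$U(\theta)=W_LV_L\cdots W_2V_2W_1,\qquad W_l=\bigotimes_{q=1}^m e^{-i\theta_{l,q}G_{l,q}}.$$
Each generator $G_{l,q}$ has eigenvalues $+1$ and $-1$. The $V_l$ are arbitrary fixed unitaries. The $p=Lm$ angles are independent and uniform on $[0,\pi]$. The model is $f=N(m)^{-1}\sum_q f_q$, where $f_q(\rho;\theta)$ is the mean of a traceless $\pm1$-valued observable $\mathcal O_q$ on output qubit $q$.

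Let $\mathcal M_i$ be the set of outputs in the future light cone of $\theta_i$, and let $|\mathcal M|=\max_i|\mathcal M_i|$. Let $r$ be the largest number of copies of $\rho$ met by the past light cones of the outputs in one set $\mathcal M_i$.

### 2.3 Quantum Neural Tangent Kernel

Let $\mathcal H$ be the real $L^2$ space of a uniformly random pair $(i,\theta)\in[p]\times[0,\pi]^p$. With the kernel normalization $N_K(m)$ of [1], put
$$\Phi(\rho)(i,\theta)=\sqrt{\frac p{N_K(m)}}\,\partial_if(\rho;\theta),\qquad \kappa=\frac{2|\mathcal M|}{N(m)}\sqrt{\frac p{N_K(m)}}.$$
Then $\langle\Phi(\rho),\Phi(\rho')\rangle$ is the analytic QNTK, and $\|\Phi(\rho)\|\le\kappa$.

For the geometrically local circuits of [1] with $N(m)=\Omega(\sqrt m)$, both $\kappa$ and $r$ are constant at constant depth and polylogarithmic at logarithmic depth. Under the light-cone assumption of [1] and $N_K(m)=\Omega(1)$, they are polynomial in $Lm$.

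**Assumption 1.** On the contexts, $h=\langle w,\Phi(\cdot)\rangle$ for some unknown $w$ with $\|w\|\le S$.

Let $\mathbf K$ be the Gram matrix of the $TK$ contexts, and let $\gamma=\log\det(I+\mathbf K/\lambda)$.

These quantities match those of [1], which are stated for the limiting kernel $\bar{\mathbf K}\succeq\lambda_0I$. The proof there takes $m$ large enough that $\|\mathbf K-\bar{\mathbf K}\|_{\rm F}\le\min\{\lambda_0/2,\lambda/\sqrt{TK}\}$. Then $\mathbf K\succeq\bar{\mathbf K}/2$, so Assumption 1 holds with $S^2=2\mathbf h^\top\bar{\mathbf K}^{-1}\mathbf h$, where $\mathbf h$ lists the mean rewards. Concavity of $\log\det$ also gives $\gamma\le\tilde d_{\rm q}\log(1+TK/\lambda)+1$.

## 3 UCB with Measured Tangent Features

### 3.1 Algorithm Description

All our learners know the architecture and run the following procedure. They differ in how they estimate $\Phi$.

> **Algorithm 1.** Input: $\lambda,\nu,\delta,S$, an error level $\zeta$, and a feature estimator. Start from $Z_0=\lambda I$ and $b_0=0$. In round $t$:
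>
> 1. Apply the estimator to the copies of each $\rho_{t,a}$, obtaining $v_{t,a}\in\mathcal H$.
> 2. Set $\beta_{t-1}=\nu\sqrt{\log\det(Z_{t-1}/\lambda)+2\log(2/\delta)}+\sqrt\lambda S+\zeta\sqrt T$.
> 3. Play an arm maximizing $\langle v_{t,a},Z_{t-1}^{-1}b_{t-1}\rangle+\beta_{t-1}\|v_{t,a}\|_{Z_{t-1}^{-1}}$.
> 4. Set $Z_t=Z_{t-1}+v_{t,a_t}v_{t,a_t}^\top$ and $b_t=b_{t-1}+y_tv_{t,a_t}$.

**Comparison with QNTK-UCB.** The algorithm in [1] uses exact gradients. Its finite-shot counterpart here, the *network learner*, freezes independent random replicas of the circuit. It measures one gradient entry of each replica with one shot and compresses the results to a known subspace. The local learners never run the circuit.

### 3.2 Regret Analysis

We first bound the cost of estimating the features.

**Theorem 1.** *The following hold for every network and every unknown state $\rho$.*

*(a) Let $\Pi$ project onto a known $D$-dimensional subspace of $\mathcal H$. From $rM$ copies one obtains $v$ in that subspace with*
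$$\mathbb E\|v-\Pi\Phi(\rho)\|^2\le\begin{cases}\kappa^2D/M&\text{using the frozen network,}\\ 2\kappa^2D/\sqrt M&\text{using non-adaptive local measurements.}\end{cases}$$

*(b) For $0<\varepsilon\le\kappa$, local measurements on $O\big(r^2n(\kappa/\varepsilon)^6\log^3(2\kappa/\varepsilon)\big)$ copies give $v$ with $\mathbb E\|v-\Phi(\rho)\|^2\le\varepsilon^2$.*

**Main Results.** The first regret bound needs no prior knowledge of the contexts. Up to an absolute constant, it is the bound of [1, Theorem 2].

**Theorem 2.** *Let Assumption 1 hold and let $\lambda\ge\max\{1,S^{-2}\}$. A local learner with $C=\tilde O\big(r^2n(1+\kappa^2T/\lambda)^3\big)$ achieves, with probability at least $1-\delta$,*
$$R_T\le10\sqrt{T(\gamma+1)}\,\Big(\nu\sqrt{\gamma+1+\log(2/\delta)}+\sqrt\lambda S\Big).$$

Suppose next that the contexts lie in a known compact family $\mathcal X$. Let $\gamma_*\ge1$ bound $\log\det(I+\mathbf G)$ for every Gram matrix $\mathbf G$ of $T$ members of $\mathcal X$, with repetitions allowed.

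**Theorem 3.** *Let Assumption 1 hold with $S\ge1$. With probability at least $1-\delta$,*
$$R_T=\tilde O\Big(\gamma_*(\nu+S)\sqrt T+\gamma_*\kappa S\,T\,(r/C)^{\alpha}\Big),$$
*where $\alpha=1/2$ for the network learner and $\alpha=1/4$ for a local learner.*

The next theorem shows that these exponents are optimal.

**Theorem 4.** *For each $k\ge1$ there is an architecture for contexts on $3k+1$ qubits, with one- and two-qubit gates, depth $5k+2$, $r=1$ and $\kappa=O(k^{3/2})$. Its analytic and limiting kernels coincide, and it has the following properties.*

*(a) There are two contexts $\rho_\pm$ and a reward with $S=2$ such that every local learner with $C\le4^k/16$ has $\mathbb ER_T\ge T2^{-k/2}/4$ on some two-armed context sequence. For the least admissible $k$, this is at least $TC^{-1/4}/12$.*

*(b) Every local estimator using at most $8^{k-1}$ copies has $\mathbb E\|v-\Phi(\rho)\|^2\ge2^{-k}/24$ for some $\rho$.*

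*(c) For each $C$ there are two contexts and a reward with $S=1$ such that every learner, local or not, has $\mathbb ER_T\ge TC^{-1/2}/16$ on some two-armed context sequence.*

**Proof Sketch.** The appendices contain the full proofs, which have three steps.

1. **Modes.** The first rotation layer splits each gradient observable into orthogonal Fourier modes. Any one mode can be measured qubit by qubit, with no loss that depends on its weight.
2. **Truncation.** There are exponentially many modes, but every row of a bounded observable has bounded squared length. This lets us drop the matrix entries that are expensive to sample, at the price of a small bias.
3. **Separation.** In the hard states, a hidden address decides which pairs of qubits must be measured in the $\sigma^X$ basis and which in the $\sigma^Z$ basis. A circuit reads the address without disturbing the signal. A product measurement has total visibility at most one across all addresses.

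**Corollary 5.** *Consider known families for which $\gamma_*,\kappa,r,S,\nu$ and $\log K$ are polylogarithmic in $T$. In the worst case, regret $\tilde O(\sqrt T)$ requires $\tilde\Theta(T)$ copies per context with the frozen network and $\tilde\Theta(T^2)$ with local measurements. At $C=T$, the instance of Theorem 4(a) has regret $\tilde O(\sqrt T)$ for the network learner and $\Omega(T^{3/4})$ for all local learners.*

*Proof.* Combine Theorems 3 and 4. The hard families have two members, so $\gamma_*=O(\log(2+T\kappa^2))$. Also $k=O(\log T)$ whenever $C\le T^2$. ∎

### 3.3 Discussion and comparison with classical methods

**Copy cost.** Theorem 2 excludes a superpolynomial advantage in copies for attaining the guarantee of [1], as long as $\kappa$ and $r$ are polynomial. Its budget is cubic in $T$, as is the number of qubits that [1] requires for one run of its network.

**Inductive bias.** Kernel-target alignment is proposed in [1] as the source of advantage. It has a limit that holds for all architectures, including those designed with knowledge of the reward.

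**Corollary 6.** *Let $h_0(\rho_+)=1$ and $h_0(\rho_-)=0$. At $\theta=0$, one output of the circuit in Theorem 4 equals $h_0-\frac12$. Yet every network of Section 2.2 that satisfies Assumption 1 for $h_0$ has*
$$\kappa\,r^{1/4}S\ \ge\ 2^{k/2}/14 .$$

The product $\kappa S$ does not depend on the normalizations. The circuit of Theorem 4 attains the bound up to a factor polynomial in $k$.

On $h_0$, the circuit at $\theta=0$ has constant expected regret with $O(\log T)$ copies, by Hoeffding's inequality. Local learners have regret $T/4$ until $C$ is exponential in $n$ (Appendix C). The ansatz thus has an exponential advantage that is lost on passing to its tangent kernel.

## 4 An Explicit Separation

### 4.1 The Contexts

There are $n=3k+1$ qubits, named $A_0,A_1,\dots,A_k$ and $P_i,P_i'$ for $i\in[k]$. For an address $j\in\{0,1\}^k$, let $J_j$ consist of all the $A$ qubits and the pairs $P_i,P_i'$ with $j_i=1$. Let $u_j$ be the string on $J_j$ that equals $j$ on $A_1,\dots,A_k$ and is zero elsewhere. Write $\bar u_j$ for its complement.

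Let $\chi_{j,\pm}$ be the uniform mixture, over strings $y$ on the qubits outside $J_j$, of the states
$$\frac{|u_j\rangle\pm(-1)^{|y|}|\bar u_j\rangle}{\sqrt2}\otimes|y\rangle,\tag{1}$$
where $|y|$ is the Hamming weight. For a vector of signs $b=(b_j)$, define
$$\rho_b=2^{-n-1}I+2^{-k-1}\sum_j\chi_{j,b_j}.$$
The contexts $\rho_+$ and $\rho_-$ correspond to the two constant sign vectors.

### 4.2 The Network

A block has $m_0=3k+2$ qubits: one copy of the context and one ancilla. In every layer, each context qubit is rotated about $\sigma^Z$ and the ancilla is rotated about $\sigma^X$. The following $5k+1$ fixed gates are applied, one between each pair of consecutive rotation layers.

1. A CNOT from $A_0$ to each of $A_1,\dots,A_k$.
2. A controlled Hadamard from each $A_i$, $i\ge1$, to $P_i$ and to $P_i'$, and then a Hadamard on $A_0$.
3. A CNOT from each $P_i$ and each $P_i'$ to $A_0$.

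We measure $\sigma^Z$ on $A_0$ and on the ancilla, and $\sigma^X$ elsewhere. The network consists of $m/m_0$ independent blocks, with $N(m)=\sqrt m$ and $N_K(m)=1$. Hence $L=5k+2$, $r=1$ and $\kappa\le2n\sqrt L$.

The kernel and the covariance of $f$ do not depend on $m$, and the light cones stay bounded as $m$ grows. By Lemma C.1, on our contexts all outputs are centered and $f$ has positive variance. These are the structural conditions of [1, 2]. Contexts repeat in our instances, so we do not assume an invertible Gram matrix.

## 5 Conclusion

On quantum contexts, a frozen random network has a provable advantage over single-qubit measurements. For known families of small information gain, its worst-case size is quadratic in the number of copies. Changing the depth or the gates affects this only through $\kappa$, $r$, $S$ and the information gain.

For unknown families, our bounds leave the copy cost of square-root regret between $T^2$ and $T^3$. The lower bounds use mixed states. We do not treat contexts supplied as re-uploaded unitaries, and our local learners may need exponential classical computation.

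## References

[1] Y. Huang, V. Y. F. Tan, S. T. Jose. Quantum-enhanced neural contextual bandit algorithms. arXiv:2601.02870.

[2] F. Girardi, G. De Palma. Trained quantum neural networks are Gaussian processes. *Commun. Math. Phys.* 406, 92 (2025).

[3] A. Angrisani, A. Schmidhuber, M. S. Rudolph, M. Cerezo, Z. Holmes, H.-Y. Huang. Classically estimating observables of noiseless quantum circuits. arXiv:2409.01706.

[4] A. Melchor Hernandez, D. Pastorello, G. De Palma. Efficient classical computation of the neural tangent kernel of quantum neural networks. arXiv:2508.04498.

[5] H.-Y. Huang et al. Quantum advantage in learning from experiments. *Science* 376, 1182 (2022).

[6] C. Gyurik, R. Molteni, V. Dunjko. Limitations of measure-first protocols in quantum machine learning. arXiv:2311.12618.

[7] D. DiVincenzo, D. Leung, B. Terhal. Quantum data hiding. *IEEE Trans. Inf. Theory* 48, 580 (2002).

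[8] J. Lumbreras, E. Haapasalo, M. Tomamichel. Multi-armed quantum bandits. arXiv:2108.13050.

[9] S. Brahmachari, J. Lumbreras, M. Tomamichel. Quantum contextual bandits and recommender systems for quantum data. arXiv:2301.13524.

[10] Y. Huang, V. Y. F. Tan, S. T. Jose. Balancing expressivity and learnability in quantum kernel bandit optimization. arXiv:2607.01080.

[11] I. Marvian, R. Spekkens. Modes of asymmetry. *Phys. Rev. A* 90, 062110 (2014).

[12] S. Flammia, Y.-K. Liu. Direct fidelity estimation from few Pauli measurements. *Phys. Rev. Lett.* 106, 230501 (2011).

[13] K. Tsuda, G. Rätsch, M. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *JMLR* 6, 995 (2005).

[14] S. Aaronson, X. Chen, E. Hazan, S. Kale, A. Nayak. Online learning of quantum states. *NeurIPS* (2018).

[15] G. Tóth, O. Gühne. Detecting genuine multipartite entanglement with two local measurements. *Phys. Rev. Lett.* 94, 060501 (2005).

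[16] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS* (2011).

[17] T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML* (2020).

## Appendix A Proof of Theorem 1

Rescale so that $\kappa=1$. Write $\varrho=\rho^{\otimes r}$ and $d=rn$.

### A.1 Modes

For each $i$, fix $r$ copies that include all those relevant to $\mathcal M_i$. Let $\varphi\in[0,\pi]^d$ be their first-layer angles, and let $R_\varphi$ be the corresponding product of rotations. Let $\omega$ collect $i$ and all other angles. Given $\omega$, we work in the product eigenbasis $\{|z\rangle\}$ of the $d$ generators, so that each becomes $\sigma^Z$.

**Lemma A.1.** *There are Hermitian operators $O_\omega$ with $\|O_\omega\|\le1$ such that $\Phi(\rho)(\omega,\varphi)=\operatorname{tr}(O_\omega R_\varphi\varrho R_\varphi^\dagger)$.*

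*Proof.* Write $U=U'W_1$ and $B=\sum_{q\in\mathcal M_i}U'^\dagger\mathcal O_qU'$. Then $\partial_i(W_1^\dagger BW_1)=W_1^\dagger B'W_1$. If $\theta_i$ is in the first layer, $B'$ is the commutator of its generator with $B$, times the imaginary unit. Otherwise $B'=\partial_iB$.

In both cases $\|B'\|\le2|\mathcal M|$. Moreover, $B'$ is independent of the first-layer angles and acts trivially on the other copies. Take its expectation in the rotated ancillas and divide by $2|\mathcal M|$. ∎

For $s\in\{-1,0,1\}^d$, an operator has *mode* $s$ if its entry $(z,z')$ vanishes unless $z-z'=s$. Such an operator has at most one nonzero entry in each row and each column. Let $O_{\omega,s}$ be the mode-$s$ part of $O_\omega$.

For Hermitian $X$, define $\Psi(X)=\operatorname{tr}(O_\omega R_\varphi XR_\varphi^\dagger)$, so that $\Phi(\rho)=\Psi(\varrho)$. Then
$$\Psi(X)=\sum_se^{-2is\cdot\varphi}\operatorname{tr}(O_{\omega,s}X),\qquad\|\Psi(X)\|^2=\mathbb E_\omega\sum_s|\operatorname{tr}(O_{\omega,s}X)|^2.\tag{2}$$
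We write $O_{zz'}$ for the entries of $O_\omega$. For every state $\tau$,
$$\sum_{z'}|O_{zz'}|^2=\sum_{z'}|O_{z'z}|^2\le1,\qquad|\tau_{zz'}|\le\tfrac12(\tau_{zz}+\tau_{z'z'}).\tag{3}$$

**Lemma A.2.** *Let $B$ have mode $s$ and entries of modulus at most $c$. Single-qubit Pauli measurements on one copy of $\varrho$ give a complex variable $Y$ with $|Y|\le c$ and $\mathbb EY=\operatorname{tr}(B\varrho)$.*

*Proof.* For some function $g$ with $|g|\le c$,
$$B=\bigotimes_{q:s_q\ne0}\frac{\sigma^X-is_q\sigma^Y}2\ \otimes\ \sum_yg(y)|y\rangle\langle y|.$$
Measure $\sigma^Z$ wherever $s_q=0$, obtaining $y$. On each other qubit measure $\sigma^X$ or $\sigma^Y$ according to an independent fair coin. In the second case multiply the outcome by $-is_q$. Let $Y$ be $g(y)$ times the product of these outcomes. ∎

### A.2 A known subspace

Let $\mathbf a=(a_1,\dots,a_D)$ be an orthonormal basis of the subspace. We must estimate the coordinate vector $\mathbf u=\mathbb E[\mathbf a\,\Phi(\rho)]\in\mathbb R^D$.

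*Network estimator.* Each output has the form $c_0+c_1\cos2\theta_i+c_2\sin2\theta_i$ in $\theta_i$. This gives the parameter-shift rule $\partial_if_q=f_q(\theta+\frac\pi4e_i)-f_q(\theta-\frac\pi4e_i)$.

Draw $(i,\theta)$ and a fair sign, and run the correspondingly shifted circuit on $r$ copies. Let $Y$ be the sign times the sum of the outcomes in $\mathcal M_i$, divided by $|\mathcal M|$. Then $|Y|\le1$ and $\mathbb E[Y\mid i,\theta]=\Phi(\rho)(i,\theta)$. Hence $Y\mathbf a(i,\theta)$ is unbiased for $\mathbf u$ and has second moment at most $D$. Averaging $M$ independent replicas gives mean squared error at most $D/M$.

*Local estimator.* Put $\mathbf a_{\omega,s}=\mathbb E_\varphi[\mathbf a\,e^{-2is\cdot\varphi}]$. By (2) and Bessel's inequality,
$$\mathbf u=\mathbb E_\omega\sum_s\mathbf a_{\omega,s}\operatorname{tr}(O_{\omega,s}\varrho),\qquad\mathbb E_\omega\sum_s\|\mathbf a_{\omega,s}\|^2\le D.$$
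Fix $\eta>0$. Obtain $O'_{\omega,s}$ from $O_{\omega,s}$ by deleting every entry with $\eta|O_{zz'}|>\|\mathbf a_{\omega,s}\|$. By (3), the deletion changes $\mathbf u$ by a vector of norm at most
$$\mathbb E_\omega\sum_{z,z'}\eta\,|O_{zz'}|^2\,\frac{\varrho_{zz}+\varrho_{z'z'}}2\le\eta .$$

Draw $(\omega,s)$ with density $\|\mathbf a_{\omega,s}\|^2/D$, and output zero with the remaining probability. Apply Lemma A.2 to $O'_{\omega,s}$, and output the real part of $DY\mathbf a_{\omega,s}/\|\mathbf a_{\omega,s}\|^2$. This vector has bias at most $\eta$ and norm at most $D/\eta$.

An average of $M$ samples has mean squared error at most $\eta^2+D^2/(\eta^2M)$. Taking $\eta^2=D/\sqrt M$ proves part (a). ∎

### A.3 The whole feature vector

We maintain a classical description of a $d$-qubit state $\tau$, initially maximally mixed. Put $X=\varrho-\tau$ and $\pi_z=(\varrho_{zz}+\tau_{zz})/2$.

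For fixed $\omega$, the *cell* $c=(s,l)$, with $l\ge0$, is the set of pairs $(z,z')$ with $z-z'=s$ and $2^{-l-1}<|O_{zz'}|\le2^{-l}$. Define
$$B_c=2^l\sum_{(z,z')\in c}O_{zz'}|z\rangle\langle z'|,\qquad x_c=\operatorname{tr}(B_cX),\qquad\mu_c=\sum_{(z,z')\in c}\frac{\pi_z+\pi_{z'}}2 .$$
From (3) and the definition of a mode,
$$\|B_c\|\le1,\qquad|x_c|\le2\mu_c,\qquad\sum_l\mu_{s,l}\le1,\qquad\sum_c4^{-l}\mu_c\le4.\tag{4}$$
Let $Q=\mathbb E_\omega\sum_c4^{-l}|x_c|^2$.

**Lemma A.3.** *For $0<t<1$ and $\Lambda=1+2\log_2(1/t)$, we have $\|\Psi(X)\|^2\le2\Lambda Q+128t^2$.*

*Proof.* Fix $\omega$ and $s$, and put $w_s=\sum_l4^{-l}\mu_{s,l}$. We have $\operatorname{tr}(O_{\omega,s}X)=\sum_l2^{-l}x_{s,l}$, which vanishes if $w_s=0$. Otherwise split the levels into three groups.

- Levels with $2^{-l}\le t\sqrt{w_s}$ contribute at most $2t\sqrt{w_s}$ in modulus, by (4).
- Levels with $2^{-l}\ge\sqrt{w_s}/t$ satisfy $2^{-l}\le4^{-l}t/\sqrt{w_s}$. They also contribute at most $2t\sqrt{w_s}$.
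- At most $\Lambda$ levels remain.

Cauchy–Schwarz gives
$$|\operatorname{tr}(O_{\omega,s}X)|^2\le2\Lambda\sum_l4^{-l}|x_{s,l}|^2+32t^2w_s.$$
Sum over $s$, use $\sum_sw_s\le4$, and apply (2). ∎

For a step size $\eta\le1/2$, one update proceeds as follows. If it stops early, $\tau$ is unchanged.

1. Draw $\omega$. Draw $z\sim\pi$ by measuring $\varrho$ or by sampling the diagonal of $\tau$, according to a fair coin.
2. Select each $z'$ with $O_{zz'}\neq0$ with probability $4^{-l-1}$, where $l$ is the level of that entry. By (3) these probabilities sum to at most one. Stop if nothing is selected. Otherwise let $c$ be the cell of $(z,z')$ or of $(z',z)$, according to a fair coin. Cell $c$ is thus chosen with probability $4^{-l-1}\mu_c$.
3. Compute $u_c=\frac12\operatorname{tr}\big(\tau(B_cB_c^\dagger+B_c^\dagger B_c)\big)$, which is at most $2\mu_c$. Continue with probability $\eta/(u_c+\eta)$.
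4. Apply Lemma A.2 to $B_c$ on a fresh copy of $\varrho$. Set $e=Y-\operatorname{tr}(B_c\tau)$ and $A=\frac\eta2(\bar eB_c+eB_c^\dagger)$. Replace $\tau$ by $\tau'\propto\exp(\log\tau+A)$.

**Lemma A.4.** *One update lowers the relative entropy $\operatorname{tr}\varrho(\log\varrho-\log\tau)$ by at least $\eta^2(Q/8-5\eta)$ in expectation.*

*Proof.* Since $|e|\le2$, we have $\|A\|\le1$, and so $\exp(A)\preceq I+A+A^2$. The Golden–Thompson inequality gives $\operatorname{tr}\exp(\log\tau+A)\le\operatorname{tr}(\tau\exp A)$. The decrease in step 4 is therefore
$$\operatorname{tr}(\varrho A)-\log\operatorname{tr}\exp(\log\tau+A)\ \ge\ \operatorname{tr}(AX)-\operatorname{tr}(\tau A^2).$$
Given $\omega$ and $c$, we have $\mathbb Ee=x_c$, so the first term has mean $\eta|x_c|^2$. The inequality $(H+H^\dagger)^2\preceq2(HH^\dagger+H^\dagger H)$ bounds the second term by $4\eta^2u_c$.

Only cells with $\mu_c>0$ matter, and for them
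$$\frac{\mu_c}{u_c+\eta}\ge\frac{\mu_c}{2\mu_c+\eta}\ge\frac12-\frac\eta{4\mu_c}.$$
Using (4), the expected decrease is at least
$$\mathbb E_\omega\sum_c4^{-l-1}\frac{\mu_c\,\eta}{u_c+\eta}\big(\eta|x_c|^2-4\eta^2u_c\big)\ \ge\ \eta^2\Big(\frac Q8-\eta\Big)-4\eta^3.\qquad∎$$

The relative entropy is nonnegative and starts at most at $d$. Over $M=\lceil d/\eta^3\rceil$ updates, the average of $\mathbb EQ$ is therefore at most $48\eta$.

Take $t=\varepsilon/16$ and $\eta=\varepsilon^2/(192\Lambda)$. Let $v$ be the average of $\Psi(\tau)$ over the states held before the $M$ updates. Lemma A.3 and convexity give $\mathbb E\|v-\Phi(\rho)\|^2\le\varepsilon^2$. At most $2rM$ copies of $\rho$ are used, which proves part (b). ∎

## Appendix B Proofs of Theorems 2 and 3

### B.1 Confidence bounds and instantaneous regret

We amplify Theorem 1 by the usual median argument. Take $\ell=\lceil8\log(2TK/\delta)\rceil$ independent estimates, each with mean squared error at most $\varepsilon^2$. By Markov's and Hoeffding's inequalities, more than half lie within $2\varepsilon$ of the target, except with probability $\delta/(2TK)$. Select an estimate lying within $4\varepsilon$ of more than half of them. Its error is at most $6\varepsilon$.

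A union bound covers all contexts with probability at least $1-\delta/2$. It does not need independence between contexts, so the network learner can reuse its frozen angles.

**Lemma B.1.** *Let $\sqrt\lambda S\ge1$ and $\Gamma=\log\det(Z_T/\lambda)$. Outside an event of probability $\delta/2$, the inequalities $S\|v_{t,a}-\Phi(\rho_{t,a})\|\le\zeta$ for all $t,a$ imply*
$$R_T\le2\zeta T+2\beta_T\sqrt{2T\Gamma}.$$

*Proof.* Each of our estimators takes values in a fixed finite-dimensional space. The hypothesis gives $|h(\rho_{t,a})-\langle w,v_{t,a}\rangle|\le\zeta$, and this remains true after projecting $w$ onto that space. Write $v_t=v_{t,a_t}$.

By [16, Theorem 1], with probability at least $1-\delta/2$ and for all $t$,
$$\Big\|\sum_{s\le t}\xi_sv_s\Big\|_{Z_t^{-1}}\le\nu\sqrt{\log\det(Z_t/\lambda)+2\log(2/\delta)}.$$
Since $Z_t\succeq\sum_{s\le t}v_sv_s^\top$, errors $|e_s|\le\zeta$ satisfy $\|\sum_{s\le t}e_sv_s\|_{Z_t^{-1}}\le\zeta\sqrt T$. The regularization contributes at most $\sqrt\lambda S$. Hence $\|Z_t^{-1}b_t-w\|_{Z_t}\le\beta_t$.

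By optimism and $\beta_T\ge1$, the regret in round $t$ is at most $2\zeta+2\beta_T\min\{1,\|v_t\|_{Z_{t-1}^{-1}}\}$. Finally, $\sum_t\min\{1,\|v_t\|^2_{Z_{t-1}^{-1}}\}\le2\Gamma$ by [16, Lemma 11]. Apply Cauchy–Schwarz. ∎

### B.2 Proof of Theorem 2

Use the amplified Theorem 1(b) with final error $\sqrt{\lambda/T}$. If this exceeds $\kappa$, output zero instead. Set $\zeta=S\sqrt{\lambda/T}$.

Write $v_t=\Phi_t+\Delta_t$, where $\Phi_t=\Phi(\rho_{t,a_t})$. Then $v_tv_t^\top\preceq2\Phi_t\Phi_t^\top+2\Delta_t\Delta_t^\top$. For positive semidefinite $A$ and $B$,
$$\log\det(I+2A+2B)\le2\log\det(I+A)+2\operatorname{tr}B.$$
Thus $\Gamma\le2\gamma+2$. Lemma B.1 gives $R_T\le2S\sqrt{\lambda T}+4\beta_T\sqrt{T(\gamma+1)}$, which implies the claim. ∎

### B.3 Proof of Theorem 3

We may assume $\gamma_*\le T$. Choose $T$ features from $\Phi(\mathcal X)$ greedily, each maximizing $\Phi^\top(I+A)^{-1}\Phi$, where $A$ sums the outer products chosen so far. The maxima $\sigma_t^2$ are nonincreasing, and $\sum_t\log(1+\sigma_t^2)\le\gamma_*$. For the final $A$, every feature of the family therefore satisfies
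$$\Phi^\top(I+A)^{-1}\Phi\le e^{\gamma_*/T}-1\le2\gamma_*/T.$$
Let $\Pi$ project onto the eigenvectors of $A$ with eigenvalue above one. Its rank is $D\le2\gamma_*$, and $\|\Phi-\Pi\Phi\|^2\le4\gamma_*/T$ on $\mathcal X$.

The amplified Theorem 1(a) estimates $\Pi\Phi$ with error $\varepsilon=O(\kappa\sqrt{\gamma_*}(r\ell/C)^\alpha)$. If $C<r\ell$, the zero estimate already has this accuracy. Project the estimates onto the ball of radius $\kappa$, which does not increase their errors.

With $\lambda=1$ we have $\Gamma\le D\log(1+T\kappa^2)$. Apply Lemma B.1 with $\zeta=S(2\sqrt{\gamma_*/T}+\varepsilon)$. ∎

## Appendix C Proofs of Theorem 4 and Corollary 6

### C.1 Realizability

In this subsection $\theta$ denotes the angles of one block, and $F$ is the sum of its outputs.

**Lemma C.1.** *There are vectors $s_j$ with entries in $\{0,\pm1\}$, distinct even up to sign, with $\|s_j\|^2\ge k+1$ and*
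$$f_{A_0}(\chi_{j,\pm};\theta)=\pm\cos(2s_j\cdot\theta),\qquad f_{A_0}(\rho_b;\theta)=2^{-k-1}\sum_jb_j\cos(2s_j\cdot\theta).$$
*On these states and their mixtures, all outputs have mean zero, and different outputs have disjoint Fourier supports in $\theta$.*

*Proof.* Follow the state (1). During stage 1 its two branches remain computational basis states. At the end of that stage, both hold $j$ on $A_1,\dots,A_k$. Stage 2 therefore applies Hadamards to exactly the qubits on which the branches still differ.

The rotations that precede these Hadamards, and those on the other qubits, multiply the relative phase by $e^{2is_j\cdot\theta}$. The corresponding entry of $s_j$ is the difference between the two branches' bits at that rotation. It does not depend on $y$.

Pulled back through stage 3, the observable on $A_0$ becomes the product of $\sigma^Z$ over $A_0$ and all $P_i,P_i'$. It remains diagonal throughout, so rotations after the Hadamards have no effect. Its mean is $\pm(-1)^{|y|}\cos(2s_j\cdot\theta)(-1)^{|y|}$. The maximally mixed component contributes zero. This proves both formulas.

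In the first layer, $s_j$ equals $1$ on $A_0$ and $(-1)^{j_i}$ on $A_i$. This gives distinctness and the norm bound.

The ancilla outputs $f_{\rm anc}=\cos(2\sum_l\theta_{l,\rm anc})$, and no other output depends on its angles. Each output measured in $\sigma^X$ has only frequencies $\pm2$ in its own last-layer angle, on which no other output depends. The last assertion follows. ∎

For a trigonometric polynomial $g$, consider the reward $\rho\mapsto\mathbb E\langle\nabla g,\nabla F(\rho)\rangle$. It satisfies Assumption 1 with
$$\|w\|^2=m_0\,\mathbb E\|\nabla g\|^2.\tag{5}$$
Indeed, take $w(i,\cdot)=\sqrt p\,\partial_iG$, where $G$ is $m_0m^{-1/2}$ times the sum of $g$ over the blocks. Since $\mathbb E\|\nabla\cos(2s\cdot\theta)\|^2=2\|s\|^2$, Lemma C.1 and (5) give the following rewards.

| $g$ | Reward | Bound on $\lVert w\rVert^2$ |
|---|---|---|
| $f_{\rm anc}/(2L)$ | the constant $1$ | $1/2$ |
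| $\sum_j\cos(2s_j\cdot\theta)/\lVert s_j\rVert^2$ | $\pm1$ on $\rho_\pm$ | $6\cdot2^k$ |
| $\cos(2s_j\cdot\theta)/(2\lVert s_j\rVert^2)$ | $\pm1$ on $\chi_{j,\pm}$ | $3/2$ |

In particular, $h(\rho_\pm)=\frac12(1\pm2^{-k/2})$ has norm at most $\frac12(\sqrt{1/2}+\sqrt6)<2$.

Let $d_{\rm H}$ denote Hamming distance. Keeping only the output $A_0$, we also obtain
$$\|\Phi(\rho_b)-\Phi(\rho_{b'})\|^2\ge\frac{4^{-k}}{m_0}\sum_{j:b_j\ne b_j'}2\|s_j\|^2\ge\frac23\,4^{-k}d_{\rm H}(b,b').\tag{6}$$

### C.2 Information available to local measurements

For a product unit vector $\psi$ on $n$ qubits, put $x_q=2|\psi_{q,0}\psi_{q,1}|$ and $z_q=\big||\psi_{q,0}|^2-|\psi_{q,1}|^2\big|$. Then $x_q^2+z_q^2=1$. Define the visibility of address $j$ by
$$\mathcal V_j(\psi)=\prod_{q\in J_j}x_q\prod_{q\notin J_j}z_q.$$
Cauchy–Schwarz on each pair gives
$$\sum_j\mathcal V_j(\psi)\le\prod_{i=1}^k\big(x_{P_i}x_{P_i'}+z_{P_i}z_{P_i'}\big)\le1.\tag{7}$$
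By (1),
$$\chi_{j,+}-\chi_{j,-}=2^{|J_j|-n}\big(|u_j\rangle\langle\bar u_j|+|\bar u_j\rangle\langle u_j|\big)\otimes\bigotimes_{q\notin J_j}\sigma^Z .$$
Consequently,
$$|\langle\psi|\rho_b-\rho_{b'}|\psi\rangle|\le2^{-k-n}\sum_{j:b_j\ne b_j'}\mathcal V_j(\psi),\qquad\langle\psi|\rho_b|\psi\rangle\ge2^{-n-1}.\tag{8}$$

The effect of any transcript of a local protocol is a tensor product of positive single-qubit operators. Refining outcomes can only increase divergence. We may therefore assume that each effect is a multiple of the projector onto $\bigotimes_c\psi_c$, where $c$ indexes the copies and each $\psi_c$ is a product vector.

**Lemma C.2.** *Let $P$ and $P'$ be the outcome laws on $\bigotimes_c\rho_{b(c)}$ and $\bigotimes_c\rho_{b'(c)}$. Then*
$$\mathrm{KL}(P\|P')\le4^{1-k}\sum_c\mathbb E_P\Big(\sum_{j:b_j(c)\ne b'_j(c)}\mathcal V_j(\psi_c)\Big)^2 .$$

*Proof.* The likelihood ratio $dP'/dP$ is the product of the factors
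$$L_c=\frac{\langle\psi_c|\rho_{b'(c)}|\psi_c\rangle}{\langle\psi_c|\rho_{b(c)}|\psi_c\rangle}.$$
The measure $L_cP$ is the outcome law when only copy $c$ is changed, so $\mathbb E_PL_c=1$. Now $-\log L\le L^{-1}-1=(1-L)+(1-L)^2/L$. Take expectations, bound the last term by (8), and sum over $c$. ∎

### C.3 Proof of Theorem 4

(a) In each round present $\rho_+$ and $\rho_-$ in an independent, uniformly random order. The past carries no information about this order. By Lemma C.2 and (7), the divergence between the two orders is at most $2C\cdot4^{1-k}\le1/2$. Pinsker's inequality bounds their total variation distance by $1/2$. The learner therefore plays $\rho_-$ with probability at least $1/4$, even if it knows $h$.

The reward gap is $2^{-k/2}$, and averaging yields a fixed sequence with the stated regret. The same argument gives $T/4$ for $h_0$. The least admissible $k$ satisfies $4^k<64C$, so $2^{-k/2}/4>C^{-1/4}/12$.

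(b) Draw $b$ uniformly, and let $b^j$ be $b$ with sign $j$ flipped. By (7), $\sum_j\mathcal V_j^2\le1$. With at most $8^{k-1}$ copies, Lemma C.2 gives
$$2^{-k}\sum_j\mathrm{KL}(P_b\|P_{b^j})\le2^{-k}\,8^{k-1}\,4^{1-k}=\tfrac12 .$$
We finish by Assouad's argument. Any guess of $b_j$ errs with probability at least $\frac12(1-\mathbb E_b\mathrm{TV}(P_b,P_{b^j}))$. Pinsker's and Jensen's inequalities then give $\mathbb Ed_{\rm H}(\hat b,b)\ge2^k/4$ for every estimate $\hat b$.

Choose $\hat b$ so that $\Phi(\rho_{\hat b})$ is nearest to $v$. Then $\|\Phi(\rho_{\hat b})-\Phi(\rho_b)\|\le2\|v-\Phi(\rho_b)\|$, and (6) yields $\mathbb E\|v-\Phi(\rho_b)\|^2\ge2^{-k}/24$.

(c) Fix $j$ and put $\Delta=1/(4\sqrt C)$. Use the two contexts $\frac{1\pm\Delta}2\chi_{j,+}+\frac{1\mp\Delta}2\chi_{j,-}$ with rewards $\frac12(1\pm\Delta)$. By the table, this reward has norm at most one.

The copies in a round can be prepared from $2C$ coin tosses. Each toss contributes divergence $\Delta\log\frac{1+\Delta}{1-\Delta}\le4\Delta^2$, so the total is at most $1/2$ for any measurement. The argument of (a) gives regret at least $T\Delta/4$. ∎

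### C.4 Proof of Corollary 6

Lemma C.1 gives $f_{A_0}(\rho_\pm;0)=\pm\frac12$.

Now take any network with $h_0=\langle w,\Phi\rangle$ and $\|w\|\le S$. Since $h_0(\rho_+)=1$, we have $\kappa S\ge1$. Apply the local estimator of Theorem 1(a) to the line spanned by $w$, with
$$M=\lceil4096(\kappa S)^4\rceil\le4097(\kappa S)^4.$$
It estimates $h_0$ with mean squared error at most $1/32$. Thresholding at $1/2$ distinguishes $\rho_+$ from $\rho_-$ with error at most $1/8$, using $rM$ copies.

By Lemma C.2 and Pinsker's inequality, a local test on at most $4^k/8$ copies has average error at least $1/4$. Hence $4097\,r(\kappa S)^4>4^k/8$, which implies $\kappa r^{1/4}S\ge2^{k/2}/14$. ∎
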